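\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\AMPC}{\ensuremath{\mathsf{AMPC}}}
\newcommand{\MPC}{\ensuremath{\mathsf{MPC}}}
\newcommand{\twocycle}{\textsc{2-Cycle}}
\newcommand{\walk}{\textsc{ShiftedWalk}}
\newcommand{\dds}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\DT}{DT}
\DeclareMathOperator{\poly}{poly}
\newcommand{\myparagraph}[1]{\vspace{0.2cm}\noindent{\bf #1}}
\newcounter{alg}
\newcommand{\algbox}[2]{\begin{center}\refstepcounter{alg}%
\fbox{\begin{minipage}{0.95\textwidth}\textbf{Algorithm \thealg.} #1
\smallskip\hrule\smallskip #2\end{minipage}}\end{center}}

\title{Tight Round Bounds for Adaptive Massively Parallel\\ Computation with In-Order Reads}
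\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Adaptive Massively Parallel Computation} (\AMPC{}) model, machines with $O(n^\eps)$ space communicate through a key-value store. We prove unconditional round lower bounds for randomized algorithms with polynomially many machines. We allow any number of values to be written under one key, and assume that a machine reads these values \emph{in order}, without skipping. Proving our graph lower bounds without such an assumption would separate $\mathsf{TC}^0$ from $\mathsf{P}$.

In this setting, \twocycle{} and list ranking on adjacency lists take exactly $\lceil 1/\eps\rceil$ rounds, for every constant $\eps\in(0,1)$. The matching algorithm uses $O(n\log n)$ total space. Maximal independent set and maximal matching need $\Omega(1/\eps)$ rounds. We also determine the cost of query contention when there are more machines than words per machine. Every \AMPC{} algorithm can be made to avoid overloading any key with an $O(1/\eps)$ slowdown, and there is a two-round problem with a single output bit for which in-order algorithms cannot do better.
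\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{Massively Parallel Computation} (\MPC{}) model is the usual abstraction of MapReduce and its successors. Behnezhad, Dhulipala, Esfandiari, {\L}\k{a}cki, Schudy and Mirrokni~\cite{BDE} extended it to the \AMPC{} model, where the output of a round goes to a distributed data store that machines can query adaptively in the next round. A machine with space $S=O(n^\eps)$ can then follow $S$ pointers in one round. This led to an algorithm with about $2/\eps$ rounds for the \twocycle{} problem, which is to tell one $n$-cycle from two $(n/2)$-cycles, and to constant-round algorithms for list ranking and maximal independent set (MIS). Later work added constant-round algorithms for connectivity, minimum spanning forest and maximal matching~\cite{BDE20}, and reduced the total space for connectivity~\cite{LLMU}.

Two questions about the limits of these results remain. The first is how small the constants can be. Charikar, Ma and Tan~\cite{CMT} proved that \twocycle{} needs $\Omega(1/\eps)$ rounds, provided that at most $S$ values are ever written under one key. Their bound does not determine the constant. Their proviso is also not part of the original model, and it matters: without it, the OR of $n$ bits takes $O(1)$ rounds whatever $\eps$ is.

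The second question is whether the data store can serve all the queries. With $P$ machines, it is shown in~\cite[Lemma~2.1]{BDE} that no server is overloaded if $P=O(S^{1-\Omega(1)})$. This forces $S$ to exceed the square root of the input size, whereas the algorithms are stated for every $\eps>0$. For small $\eps$, a single popular key can receive far more queries than a server can answer.

We answer both questions for algorithms that read the values under a key in order.

\subsection{Our contribution}

An algorithm is \emph{in-order} if a machine asks for the $i$th value under a key only after asking for the first $i-1$. The number of values under a key is unlimited. This class contains all \MPC{} algorithms and all algorithms in the model of~\cite{CMT}. Our lower bounds apply to randomized in-order algorithms with polynomially many machines and unlimited local computation. Figure~\ref{fig:results} lists the results.

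\begin{figure}[h]
\centering
\begin{tabular}{l|c|c}
\toprule
\textbf{Problem} & \textbf{Lower bound} & \textbf{Upper bound}\\
\midrule
\twocycle{}, list ranking & $\lceil 1/\eps\rceil$ & $\lceil 1/\eps\rceil$\\
Connectivity, forest connectivity & $\lceil 1/\eps\rceil$ & \\
Minimum spanning forest, 2-edge connectivity & $\lceil 1/\eps\rceil$ & \\
Maximal matching & $1/(2\eps)-3$ & \\
Maximal independent set & $1/(3\eps)-3$ & \\
\midrule
Slowdown needed for query contention $O(S)$ & $\Omega(1/\eps)$ & $O(1/\eps)$\\
\bottomrule
\end{tabular}
\caption{\label{fig:results}Round bounds proved in this paper for in-order algorithms and constant $\eps$. The upper bound in the first row takes adjacency lists as input and uses $O(n\log n)$ total space. The last row is a worst-case factor over algorithms.}
\end{figure}

The first row shows that the \twocycle{} algorithm of~\cite{BDE} can be made about twice as fast, and that no in-order algorithm saves even one more round. The last row shows that the assumption on $P$ in the contention lemma can be removed at the cost of a factor $\Theta(1/\eps)$. For problems with many outputs, a lower bound on this cost follows easily from broadcasting. Ours holds for one output bit, with concurrent writes unrestricted, and even if the algorithm may exceed the contention bound with probability $1/5$.

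The closest earlier lower bounds are those of Roughgarden, Vassilvitskii and Wang~\cite{RVW} for \MPC{} and of~\cite{CMT} for \AMPC{}. They represent the output of $R$ rounds by a polynomial of degree $S^R$ and $S^{2R}$, respectively. No such representation exists once OR is easy. We use random restrictions instead, as Beame and H{\aa}stad~\cite{BH} did for the CRCW PRAM. To get the exact number of rounds, we restrict separately for the queries and for the writes of a round, so that a factor $S$ is paid only once.

The closest work on contention is by Nisan and Bar-Yossef~\cite{NB}, following Fich and Wigderson~\cite{FW}. They showed that a pointer chasing problem takes $O(\log\log n)$ time on a CREW PRAM and $\Omega(\sqrt{\log n})$ time on an EREW PRAM. Our hard problem is also a form of pointer chasing. Their model forbids concurrent writes as well as concurrent reads, so that a memory cell is sensitive to few input bits on every input. In our model a key can be sensitive to the whole input after one round.

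\subsection{Organization of the Paper}
Section~\ref{sec:model} defines the model and discusses the in-order assumption. Section~\ref{sec:prelims} collects two facts on random restrictions, and Section~\ref{sec:parity} applies them to \AMPC{} algorithms. We then treat \twocycle{} and list ranking (Section~\ref{sec:cycle}), maximal independent set (Section~\ref{sec:mis}) and query contention (Section~\ref{sec:contention}).

\section{The \AMPC{} Model with In-Order Reads}\label{sec:model}

We recall the model of~\cite{BDE}. An input of size $N$ is placed in a store $\dds_0$, under keys known to all machines. Keys and values have $O(\log N)$ bits. In round $r$, each of $P$ machines makes at most $S$ queries to $\dds_{r-1}$, each of which may depend on the earlier responses. It then writes at most $S$ key-value pairs to $\dds_r$. The total space is $PS$, and is normally $N\poly(\log N)$. The values under a key $x$ are numbered arbitrarily. The query $(x,i)$ returns the $i$th of them, or an empty response if there is none.

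An algorithm is \emph{in-order} if a machine queries $(x,i)$, for $i>1$, only after querying $(x,i-1)$ in the same round. The \emph{query contention} of a run is the largest number of machines that query one key in one round. Each output item, such as the answer bit or the label of a vertex, is the first value under a designated key of the last store.

\myparagraph{Conventions for lower bounds.}
We let machines read all earlier stores and remember everything they have seen. We regard keys of different stores as different keys. Once the random bits are fixed, the \emph{state} of a machine is the sequence of responses it has received. Its state after round $r$ determines its queries and writes up to that round. We write $W$ for an upper bound on both the number of machines and the number of possible keys. With polynomially many machines and rounds, $W=\poly(N)$.

An algorithm must work for every numbering of the values, so we may choose one. We order the values under a key by the identifier of the writer, and the values of one writer in the order it issued them.

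\subsection{Realism}\label{sec:realism}

\myparagraph{Reading in order.}
To simulate \MPC{}, a machine reads all values under its own identifier, which is in-order. In~\cite{CMT} a query returns all values under a key and is charged for each of them. This can be done in order with at most twice as many queries. Arrays are not affected by the assumption, since an algorithm that knows the positions of its values can store them under distinct keys. Finally, an algorithm that only uses indices up to $J$ becomes in-order when $S$ is replaced by $SJ$.

\myparagraph{Skipping values.}
What the assumption excludes is using the store as an exact counter of unbounded size. Lower bounds against such algorithms would be circuit lower bounds.

\begin{proposition}\label{prop:tc}
Without the in-order assumption, polynomially many machines with $S=O(1)$ can evaluate a polynomial-size majority circuit of depth $d$ in $d+1$ rounds.
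\end{proposition}
\begin{proof}
We may assume that the circuit is layered. Assign a machine to each wire and a key to each gate. In round $r$, the machine of a wire entering layer $r$ writes under the key of its target gate if the wire carries a $1$. A gate $x$ with threshold $\theta$ has value $1$ exactly when the response to $(x,\theta)$ is nonempty. One more round writes the output.
\end{proof}

Hence a lower bound that grows with $1/\eps$, for polynomially many machines and unrestricted reads, would put the problem outside nonuniform $\mathsf{TC}^0$. This is not known for any problem in $\mathsf{P}$.

\myparagraph{Query contention.}
In the implementation of~\cite[Section~2.1]{BDE}, a key-value pair is held by one server, and a server answers $O(S)$ queries per round. An in-order machine that reads the key $x$ always queries $(x,1)$. Thus such an implementation needs query contention $O(S)$. We count queries with empty responses too, as a server has to answer them.

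\section{Preliminaries}\label{sec:prelims}

We write $[m]=\{1,\dots,m\}$ and use $n$ for the number of vertices of a graph. Logarithms are to base $2$. \emph{With high probability} (w.h.p.) means with probability $1-N^{-c}$ for any desired constant $c$. The constants hidden in bounds on the number of rounds are absolute. Those hidden in space bounds may depend on $\eps$.

For a function $f$ on $\{0,1\}^m$ with arbitrary range, $\DT(f)$ is the least depth of a decision tree computing $f$. A \emph{$p$-restriction} $\rho$ independently leaves each variable free with probability $p$, and otherwise fixes it to a uniform bit. A $p$-restriction followed by an independent $p'$-restriction is a $pp'$-restriction. Restricting $f$ never increases $\DT(f)$.

\begin{proposition}[Switching lemma~\cite{Has}, see {\cite[Section~4.4]{OD}}]\label{prop:switch}
If $f$ is a DNF with at most $t$ literals per term and $\rho$ is a $p$-restriction, then $\Pr[\DT(f|_\rho)\ge \ell]\le(5pt)^\ell$.
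\end{proposition}

The next fact is also known (see~\cite{Ros}). We include the proof because our functions are not Boolean.

\begin{proposition}\label{prop:shrink}
If $\DT(f)\le d$ and $\rho$ is a $p$-restriction, then $\Pr[\DT(f|_\rho)\ge\ell]\le(2epd/\ell)^\ell$.
\end{proposition}
\begin{proof}
Take a tree of depth at most $d$ that repeats no variable along a path, and complete $\rho$ by a uniform assignment. If $\DT(f|_\rho)\ge\ell$, then with probability at least $2^{-\ell}$ the resulting path queries at least $\ell$ free variables. The completed input is independent of the set of free variables. So the unconditional probability that its path contains $\ell$ free variables is at most $\binom d\ell p^\ell\le(epd/\ell)^\ell$.
\end{proof}

\section{Warm-up: The Parity Problem}\label{sec:parity}

An input is a \emph{local encoding} of $z\in\{0,1\}^m$ if the contents of each key of $\dds_0$ depend on at most two fixed bits of $z$. Consider a deterministic in-order algorithm that runs for $R$ rounds on such an input. The \emph{basic functions} of round $r$ are the following functions of $z$:
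\begin{itemize}
\item for each machine, its state after round $r$;
\item for each key $x$ and interval $I$ of machine identifiers, the predicates ``some machine in $I$ queries $x$ in round $r$'' and ``some machine in $I$ writes to $x$ in round $r$''.
\end{itemize}
There are at most $3W^3$ basic functions per round. Let $t\ge\log W+3$ be an integer. We will repeatedly use this observation:
\begin{quote}
$(\ast)$ Given a key $x$, a round $r$ and an identifier $M$, we can find the first machine after $M$ that writes to (or queries) $x$ in round $r$, together with its state, or learn that there is none, by adaptively evaluating at most $t$ basic functions of round $r$.
\end{quote}
Indeed, one predicate decides existence, $\lceil\log W\rceil$ predicates locate the machine by binary search, and one more function gives its state.

\begin{lemma}\label{lem:restrict}
Let $p=(220St^2)^{-R}$. With probability at least $1-3RW^32^{-t}$ over a $p$-restriction, every basic function of every round has a decision tree of depth at most $t$.
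\end{lemma}
\begin{proof}
We apply two restrictions per round. Suppose that all basic functions of rounds before $r$ already have depth at most $t$.

The state of a machine after round $r$ is determined by its previous state and at most $S$ responses. A response from $\dds_0$ depends on two bits. Consider a query $(x,i)$ to another store. If $i=1$, we look for the first writer of $x$. Otherwise $(x,i-1)$ has already been answered, because the algorithm is in-order. If that response was empty, so is this one. If not, we know the state of its writer, and the $i$th value comes from the same machine or from the next writer of $x$. By $(\ast)$, a query therefore costs at most $t$ earlier basic functions. So the new state has depth at most $(St+1)t\le2St^2$.

Apply a $\frac1{22St}$-restriction. By Proposition~\ref{prop:shrink}, each state has depth at most $t$, except with probability $(4e/22)^t\le2^{-t}$. If this holds for all states, then each predicate of round $r$ is an OR of decision trees of depth $t$, and hence a DNF with at most $t$ literals per term. Apply a $\frac1{10t}$-restriction. By Proposition~\ref{prop:switch}, each predicate has depth at most $t$, except with probability $2^{-t}$. A union bound over all basic functions finishes the proof.
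\end{proof}

\begin{lemma}\label{lem:parity}
Fix $\gamma>0$ and a positive integer $R<1/\gamma$, and let $\delta=(1-\gamma R)/(10R)$. Run a randomized in-order algorithm with $R$ rounds, $S=O(m^\gamma)$ and $W\le2^{m^\delta}$ on a local encoding of a uniform $z\in\{0,1\}^m$. For large $m$, any function of two fixed output items equals the parity of $z$ with probability at most $1/2+2^{-m^\delta}$.
\end{lemma}
\begin{proof}
Fix the random bits and let $t=\lceil m^{2\delta}\rceil$. Generate $z$ by drawing the restriction of Lemma~\ref{lem:restrict} and then assigning the free variables. The expected number of free variables is $pm=\Omega(m^{1-\gamma R-4\delta R})=\Omega(m^{6\delta})$. For large $m$, a Chernoff bound gives more than $2t^2$ free variables, except with probability $e^{-pm/8}$.

If the conclusion of Lemma~\ref{lem:restrict} holds, then by $(\ast)$ the two output items are computed by a tree of depth $2t^2$. If more than $2t^2$ variables are free, every path of this tree misses one, so the tree is right with probability at most $1/2$. The two exceptional events have total probability at most $3RW^32^{-t}+e^{-pm/8}\le2^{-m^\delta}$.
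\end{proof}

\section{The \twocycle{} Problem and List Ranking}\label{sec:cycle}

For \twocycle{}, the key of a vertex holds its two neighbors. For list ranking, the key of an element holds its successor, the head is stored under a fixed key, and the position of every element must be output.

We begin with the algorithm. The algorithm of~\cite{BDE} samples vertices and walks from each sample to the next. Ours uses overlapping walks of fixed length, followed by pointer jumping. It needs no round for marking samples, and every round gains a factor of $\Theta(S)$.

Both inputs define a function $f$ on a set of at most $2n$ \emph{points}. For \twocycle{}, the points are the ordered pairs of adjacent vertices, and $f(u,v)=(v,w)$, where $w$ is the other neighbor of $v$. For a list, $f$ is the successor function, and $f$ fixes the tail. The \emph{summary} of a walk $x_0,x_1=f(x_0),\dots,x_\ell$ records $\ell$, the endpoint $x_\ell$, the smallest of $x_0,\dots,x_{\ell-1}$, and how often this smallest point and the tail (if any) occur among $x_0,\dots,x_{\ell-1}$. The summaries of two consecutive walks determine the summary of their concatenation.

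\algbox{$\textsc{Jump}(f,R)$, where $R\ge2$ and $b=\lceil(3n)^{1/R}\rceil$\label{alg:jump}}{
\begin{enumerate}
\item In round $1$, each of $\Theta((n/b)\log n)$ machines picks a uniform point $x_0$. For a list, one extra machine picks the head. Each machine walks to $x_{2b}$, which is its \emph{anchor}. For $0\le i<b$, it writes the summary of $x_i,\dots,x_{2b}$ under the key $x_i$.
\item In rounds $2,\dots,R$, each machine starts at its anchor and follows $b$ consecutive summaries from the previous round, always reading the first value of a key. It concatenates them and, except in round $R$, writes the result under its anchor.
\item In round $R$, the machines also compute the output from their last summaries.
\end{enumerate}}

\begin{lemma}\label{lem:upper}
For every constant $R\ge2$, Algorithm~\ref{alg:jump} is in-order and solves \twocycle{} and list ranking w.h.p.\ in $R$ rounds, with $O(n^{1/R})$ space per machine and $O(n\log n)$ total space.
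\end{lemma}
\begin{proof}
Say that a machine \emph{covers} $x_0,\dots,x_{b-1}$. The extra machine covers the first $b$ elements of a list. Any other point is covered by at least $b$ of the at most $2n$ choices of $x_0$. So w.h.p.\ all points are covered, and we assume that they are.

By induction on $r$, every summary formed in round $r$ ends at an anchor and has length between $b^r$ and $2b^r$, and for $r<R$ every anchor holds such a summary. Thus in round $R$ each machine has the summary of a walk of length $\ell\ge b^R\ge3n$ from its anchor.

In \twocycle{}, this walk has period $n$ or $n/2$. Its smallest point occurs at most $\ell/n+1$ times in the first case, and at least $2\ell/n-1>\ell/n+1$ times in the second. This decides the problem. In list ranking, the machine prepends the walk from each covered $x_i$ to its anchor. The number of points other than the tail on the resulting walk is the distance from $x_i$ to the tail, which gives the position of $x_i$.

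A summary takes $O(1)$ words. A machine makes $O(b)$ queries and writes per round, including those that carry its own walk forward under private keys.
\end{proof}

For the lower bound we use a standard encoding of parity by a graph (see, e.g.,~\cite{DHHM}). Given $z\in\{0,1\}^m$, let $H_z$ have vertices $(i,\beta)$ for $0\le i\le m$ and $\beta\in\{0,1\}$, and edges from $(i-1,\beta)$ to $(i,\beta\oplus z_i)$. It consists of two paths, and $(0,0)$ is connected to $(m,0)$ exactly when $z$ has even parity.

\begin{theorem}\label{thm:cycle}
Fix $\eps\in(0,1)$. With $O(n^\eps)$ space per machine, an in-order algorithm solves \twocycle{} and list ranking, given as above, in $\lceil1/\eps\rceil$ rounds w.h.p.\ using $O(n\log n)$ total space. For large $n$, no in-order algorithm with this space per machine and polynomially many machines solves either problem in fewer rounds with probability $2/3$.
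\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper} with $R=\lceil1/\eps\rceil$. Any smaller number of rounds is less than $1/\eps$. By Lemma~\ref{lem:parity}, it therefore suffices to give local encodings with $m=\Theta(n)$ in which the output reveals the parity.

For \twocycle{}, let $C_z$ be $H_z$ with $(m,\beta)$ identified with $(0,\beta)$. It is one cycle of length $2m$ if the parity is odd, and two cycles of length $m$ otherwise. The neighbors of a vertex depend on two bits.

For list ranking, take $H_{zz}$, where $zz$ is $z$ written twice. As $zz$ has even parity, the path from $(0,\beta)$ ends at $(2m,\beta)$. Add an edge from $(2m,0)$ to $(0,1)$, and pad the end of the list to length $n$. Counting from $0$, the element $(m,0)$ is at position $m$ if $z$ has even parity, and at position $3m+1$ otherwise.
\end{proof}

These encodings are also local for edge lists and for the adjacency matrices used in~\cite{CMT}. By Lemma~\ref{lem:parity}, saving one round reduces the success probability to $1/2+2^{-n^{\Omega(1)}}$.

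\begin{corollary}
The lower bound of Theorem~\ref{thm:cycle} also holds for connectivity, forest connectivity, 2-edge connectivity and minimum spanning forest.
\end{corollary}
\begin{proof}
For the first two problems, compare the labels of $(0,0)$ and $(m,0)$ in $H_z$. For the third, compare those of $(0,0)$ and $(0,1)$ in $C_z$. For the last, name each edge of $C_z$ by the vertex it leaves, and fix distinct weights so that the edges $(0,0)$ and $(0,1)$ are the two heaviest. The lighter of the two is in the minimum spanning forest exactly when $C_z$ is a single cycle.
\end{proof}

\section{Maximal Independent Set}\label{sec:mis}

An MIS is not unique, and no single item of it has to reveal anything global. Nevertheless, the number of rounds must grow as $\eps$ shrinks.

\begin{theorem}\label{thm:mis}
Fix $\eps\in(0,1)$. An in-order algorithm with $O(n^\eps)$ space per machine, polynomially many machines and success probability $2/3$ needs at least $1/(2\eps)-3$ rounds to find a maximal matching, and at least $1/(3\eps)-3$ rounds to find an MIS. This holds even if the input contains the edge list, the degrees and the adjacency arrays, with every entry under its own key.
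\end{theorem}

A maximal matching of a complete bipartite graph is perfect when the sides have equal size, so it can certify the number of ones in $z$. The difficulty is to encode such a graph locally, since its adjacency arrays would already count the ones. We fill the unused entries with edges to a few shared dummy vertices, a device familiar from lower bounds for sublinear algorithms~\cite{PR}.

Let $z\in\{0,1\}^m$ and $0\le q\le m$. The graph $G_{z,q}$ has vertices $u_{h,\beta,i}$ and $v_{h,\beta,j}$ for $h\in[2m+1]$, $\beta\in\{0,1\}$ and $i,j\in[m]$, and $2m$ dummies $d_j$ and $d'_i$. For each $(h,i,j)$, let $\beta=1$ if $z_i=1$ and $j\le q$, and let $\beta=0$ otherwise. Add the three edges
\[
u_{h,\beta,i}\,v_{h,\beta,j},\qquad u_{h,1-\beta,i}\,d_j,\qquad v_{h,1-\beta,j}\,d'_i,
\]
and name them $(h,i,j,1)$, $(h,i,j,2)$ and $(h,i,j,3)$. The graph is simple, with $\Theta(m^2)$ vertices and $\Theta(m^3)$ edges. Let $B_h$ be its complete bipartite subgraph between $\{u_{h,1,i}:z_i=1\}$ and $\{v_{h,1,j}:j\le q\}$.

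\begin{lemma}\label{lem:gadget}
The graph $G_{z,q}$ and its line graph are local encodings of $z$. If $z$ has exactly $q$ ones, then every maximal matching of $G_{z,q}$ contains a perfect matching of some $B_h$.
\end{lemma}
\begin{proof}
Index the adjacency array of $u_{h,\beta,i}$ by $j$, that of $v_{h,\beta,j}$ by $i$, that of $d_j$ by $(h,i)$, and that of $d'_i$ by $(h,j)$. Each position holds exactly one edge, determined by $z_i$. So the degrees are fixed, and each entry of an array or of the edge list depends on one bit.

An edge of the line graph corresponds to two positions of one array, so it depends on two bits. Now consider a named edge of $G_{z,q}$. The degrees of its endpoints and its positions in their arrays do not depend on $z$. Each of its neighbors in the line graph is determined by one bit that selects the endpoint and one bit that selects the edge in a given position there.

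For the second claim, at most $2m$ edges of a matching touch a dummy. So for some $h$, no vertex of $B_h$ is matched to a dummy. All edges leaving $B_h$ go to dummies, so the matching is maximal within $B_h$. Both sides of $B_h$ have size $q$, and hence it is perfect there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mis}]
Suppose that maximal matching takes $R$ rounds. Take as input $z$ and all the graphs $G_{z,q}$, and run the algorithm on these graphs in parallel. We add three rounds, with one machine for each test below.
\begin{enumerate}
\item For each $(q,h,i,j)$, if the edge $(h,i,j,1)$ lies in $B_h$ and was selected, write a value under a fresh key for each of its endpoints.
\item For each $(q,h)$ and each vertex of $B_h$, read the first two values under the key of that vertex. Unless there is exactly one, write a value under the key $(q,h)$.
\item For each $(q,h)$, if the key $(q,h)$ is empty, write $q\bmod2$ as the answer.
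\end{enumerate}
A pair $(q,h)$ passes only if $B_h$ has a perfect matching, and then $q$ is the number of ones in $z$. So every written answer is the parity of $z$. By Lemma~\ref{lem:gadget}, an answer is written with probability at least $2/3$. The combined algorithm is in-order and has $S=O(m^{2\eps})$. Lemma~\ref{lem:parity} gives $R+3\ge1/(2\eps)$.

An MIS of the line graph is a maximal matching. The line graph has $\Theta(m^3)$ vertices, so the same argument gives $R+3\ge1/(3\eps)$ for MIS.
\end{proof}

\section{Query Contention}\label{sec:contention}

In this section the space per machine is measured against the input size $N$. We first show that contention can always be removed, and then that the resulting slowdown is optimal.

\subsection{Removing Contention}

Popular keys are discovered only while the machines run, so they cannot be replicated in advance. We cache responses along a tree, an idea used to relieve hot spots in~\cite{PlR,KLL}, and release the machines in random waves of growing size.

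\begin{theorem}\label{thm:sim}
Fix $\eps\in(0,1)$. Every $R$-round \AMPC{} algorithm, in-order or not, with $S=\Theta(N^\eps)$ and total space $N\poly(\log N)$ can be simulated by an in-order algorithm with $O(R/\eps)$ rounds, the same machines and $O(S)$ space per machine, whose query contention is $O(\sqrt S)$ w.h.p.
\end{theorem}
\begin{proof}
We simulate one round. Sorting $O(PS)$ items and computing prefix sums over them take $O(\log_S(PS))=O(1/\eps)$ rounds of \MPC{}~\cite{Goo}, in which each key is queried by one machine. We use this to number the values under each key and move them to distinct keys.

Let $B=\lceil S^{1/5}\rceil$ and $L=\lceil\log_BP\rceil=O(1/\eps)$. Place the machines at the leaves of a $B$-ary tree of depth $L$. For a key $x$ and an internal node $w$, let $\langle x,w\rangle$ be a new key. At the root it is $x$ itself. Each machine independently picks a phase in $\{0,\dots,L\}$, with $\Pr[\text{phase}\le i]=B^{i-L}$, and executes its round in that phase. A phase is one round of the simulation.

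To read $x$, a machine queries $\langle x,w\rangle$ for its ancestors $w$ from the bottom up, until it finds a value or has queried the root. It then writes the response to all the new keys that it found empty. An empty response from the root is cached as a special value. Writers repeat their pairs in the later phases, so that these remain readable. A machine uses $O(SL)=O(S)$ space.

Let $Q(x,w)$ be the set of machines below $w$ that query $x$ in the simulated round. This set does not depend on the phases. The members of $Q(x,w)$ with the earliest phase fill $\langle x,w\rangle$, so no later member goes above $w$.

We claim that w.h.p.\ only $O(B\log N)$ members of a fixed set $Q$ have the earliest phase. This is trivial if $|Q|<c\ln N$, where $c$ is a large constant. Otherwise, let $i$ be the least index with $|Q|B^{i-L}\ge c\ln N$. Then $i\ge1$, as $|Q|\le B^L$. The expected number of members with phase at most $i$ is thus between $c\ln N$ and $cB\ln N$. By Chernoff bounds, w.h.p.\ the actual number is at least $1$ and at most $O(B\log N)$.

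A union bound covers the polynomially many nonempty sets $Q(x,w)$. Each key $\langle x,w\rangle$ is reached through at most $B$ children of $w$, so it is queried by $O(B^2\log N)=O(\sqrt S)$ machines.
\end{proof}

Suppose that the pairs are assigned to $P$ servers at random. Then the load of a server is a sum of independent terms of size $O(\sqrt S)$ with mean $O(S)$, so it is $O(S)$ w.h.p. This is the conclusion of~\cite[Lemma~2.1]{BDE}, now for every $\eps$.

\subsection{A Matching Lower Bound}

Let $n$ be even and $k\ge2$. An instance of \walk{} consists of \emph{tables} $g=(g_1,\dots,g_k)$, where $g_j:\mathbb Z_n\to\mathbb Z_n$, and \emph{shifts} $c\in\mathbb Z_n^k$. Each table entry and each shift has its own key, so $N=k(n+1)$. The task is to output $b_k\bmod2$, where
\[
b_0=0,\qquad a_j=b_{j-1}+c_j,\qquad b_j=g_j(a_j).
\]

\begin{lemma}\label{lem:fast}
For $k=s^2$, \walk{} has a deterministic two-round algorithm with $O(s)$ space per machine and $O(N)$ total space that writes at most one value under each key.
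\end{lemma}
\begin{proof}
For $0\le i<s$ and $b\in\mathbb Z_n$, machine $(i,b)$ computes what $b_{(i+1)s}$ would be if $b_{is}=b$. This takes $2s$ queries. In the second round, one machine follows $s$ of these results.
\end{proof}

Here every shift is queried by $n$ machines. We show that with low contention, an algorithm with few rounds can only follow the walk step by step. The shifts affect few machines, so all the other machines merely preprocess the tables. We then show that this preprocessing is unlikely to combine two consecutive steps of the walk.

Fix a deterministic in-order algorithm with $1\le R\le k$ rounds, and an integer $K\ge1$. Set
\[
Z=k(6SK)^R,\qquad t=\lceil3\log W+2\log k+10\rceil,\qquad p=(220St^2)^{-R},\qquad \xi=\frac{24RZt^2}{pn}.
\]
The \emph{base run} of $g$ is the run on tables $g$ with all shifts zero. We call $g$ \emph{light} if its base run has query contention at most $K$. An \emph{object} $o$ is a machine or a key, and its \emph{record} $F_o(g)$ is defined from the base run. The record of a machine is its final state. The record of a key consists of its input value (if any), its first $2Z$ writers with their values, and the first $K$ machines that query it in each round. To \emph{probe} $o$ is to look up $F_o(g)$. A \emph{batch} is a set of simultaneous probes.

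The counting in the next lemma is the usual argument for the cost of broadcasting (see~\cite{BKK}).

\begin{lemma}\label{lem:cone}
\leavevmode
\begin{enumerate}
\item[(a)] If $g$ is light and $g'$ differs from $g$ in at most $k$ entries, then $F_o(g)\ne F_o(g')$ for at most $Z$ objects $o$.
\item[(b)] There is a deterministic procedure that, given $c$, makes at most $R(S+2)+1$ batches of at most $Z$ probes each. If $g$ is light, it returns the output of the algorithm on $(g,c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Compare the base run of a light $g$ with a second run, whose input differs on a set $X_0$ of at most $k$ keys. Let $M_0=\emptyset$. Obtain $M_r$ from $M_{r-1}$ by adding the machines that query a key of $X_{r-1}$ in round $r$ of the base run. Obtain $X_r$ from $X_{r-1}$ by adding the keys that machines of $M_r$ query or write to in round $r$ of either run.

By induction, machines outside $M_r$ have the same state after round $r$ in both runs, and keys outside $X_r$ have been accessed identically in the first $r$ rounds. We have $|M_r|\le|M_{r-1}|+K|X_{r-1}|$ and $|X_r|\le|X_{r-1}|+4S|M_r|$. So $|M_r|+|X_r|$ grows by a factor of at most $1+K+4SK\le6SK$ per round, and it never exceeds $Z$. This proves (a).

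For (b), let the second run be on $(g,c)$, and let $X_0$ be the keys of the shifts. The procedure maintains $M_r$, $X_r$ and the states of the machines of $M_r$ in both runs. For round $r$, it probes $X_{r-1}$ to find $M_r$, and then probes $M_r$. A machine that has just joined $M_r$ has had the same state in both runs so far, so its state is now known. The procedure then simulates round $r$ of the second run for all machines of $M_r$ in parallel, with one batch for each of their $S$ queries.

A query for a shift is answered from $c$, and a query for a table entry by probing its key. For a key written in round $r'<r$, the procedure probes the key, discards the listed writers that lie in $M_{r'}$, and inserts the writes that $M_{r'}$ made in the second run. Either the record lists all writers of the base run, or at least $Z\ge S$ listed writers remain. In both cases the first $S$ values are correct, and an in-order machine reads no others. A last batch reads the output key in the same way.

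If $g$ is not light, the procedure may be wrong. Its bounds on probes still hold, because a record lists at most $K$ readers per round.
\end{proof}

Concurrent writes can make a record sensitive to every entry of some tables. The next lemma shows that such tables are rare. Write $g[j,a,b]$ for $g$ with $g_j(a)$ set to $b$. Call $g$ \emph{smooth} if for every object $o$ and every $j\in[k]$,
\[
\Pr_{a,b\in\mathbb Z_n}\big[F_o(g[j,a,b])\ne F_o(g)\big]\le\xi .
\]

\begin{lemma}\label{lem:smooth}
A uniform $g$ fails to be smooth with probability at most $6RW^32^{-t}$.
\end{lemma}
\begin{proof}
Draw two independent uniform values for each of the $kn$ table entries, and let one bit of $z\in\{0,1\}^{kn}$ choose between them. Once the values are fixed, the input of the base run is a local encoding of $z$. By Lemma~\ref{lem:restrict} and $(\ast)$, a $p$-restriction gives every record a decision tree of depth at most $(2Z+RK)t^2+1\le d$, where $d=6RZt^2$, except with probability $\eta=3RW^32^{-t}$.

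Complete the restriction by a uniform assignment. Let $g$ be the chosen tables, $g'$ the unchosen ones, and $\Gamma$ the set of free entries. These three are independent, and $g$ and $g'$ are uniform. Let $Y_o$ count the entries in $\Gamma$ such that copying that one entry from $g'$ to $g$ changes $F_o$. A tree of depth $d$ is sensitive to at most $d$ variables on any input. So $Y_o\le d$ for all $o$, except with probability $\eta$.

Now condition on a $g$ that is not smooth, as witnessed by $o$. Then $Y_o$ is a sum of independent indicators with mean greater than $p\xi n=4d$. By Chebyshev's inequality, $Y_o>d$ with probability at least $1/2$. Hence $g$ fails to be smooth with probability at most $2\eta$.
\end{proof}

\begin{lemma}\label{lem:hybrid}
Suppose that $R(S+2)+1<k$. On a uniform instance $(g,c)$, the algorithm is correct with probability at most
\[
\tfrac12+\Pr[g\text{ is not light}]+\tfrac1{50}+k(k+3)Z\xi .
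\]
\end{lemma}
\begin{proof}
Let $a_j$ and $b_j$ be the walk of $(g,c)$, and let $b'_1,\dots,b'_k$ be fresh uniform values. Put $g^j=g[j,a_j,b'_j]$ and $g^{j-1,j}=g^{j-1}[j,a_j,b'_j]$. We use two facts.
\begin{enumerate}
\item[(i)] For fixed $g$, the map $c\mapsto(a_1,\dots,a_k)$ is a bijection. So the $a_j$ are uniform, and independent of each other and of $g$. In particular each $g^j$ is uniform.
\item[(ii)] The position $a_j$ depends only on $c$ and $g_1,\dots,g_{j-1}$. So the overwritten value $b_j$ is uniform and independent of $(g^j,c)$. For $j<k$, the same holds for $a_{j+1}=b_j+c_{j+1}$.
\end{enumerate}
Let $\mathcal G$ be the event that $g$ is light and that $g,g^1,\dots,g^k$ are all smooth. By Lemma~\ref{lem:smooth} and the choice of $t$, it fails with probability at most $\Pr[g\text{ is not light}]+1/50$. For $2\le j\le k$, define three bad events.
\begin{itemize}
\item $A_j$: some object $o$ probed by the procedure on $(g^{j-1},c)$ has $F_o(g^{j-1})\ne F_o(g^{j-1,j})$.
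\item $B_j$: for some object $o$, the record $F_o(g)$ differs from both $F_o(g^{j-1})$ and $F_o(g^j)$.
\item $C_j$: for some object $o$, the record $F_o(g^j)$ differs from both $F_o(g^{j-1,j})$ and $F_o(g)$.
\end{itemize}

For $A_j$, condition on $(g^{j-1},c)$ with $g^{j-1}$ smooth. This fixes at most $kZ$ probes, and by (ii) the pair $(a_j,b'_j)$ is still uniform. So $\Pr[A_j\cap\mathcal G]\le kZ\xi$.

For $B_j$, condition on $g$, $a_{j-1}$ and $b'_{j-1}$, with $g$ light and smooth. By Lemma~\ref{lem:cone}(a), at most $Z$ records differ between $g$ and $g^{j-1}$. By (i) the pair $(a_j,b'_j)$ is still uniform. So $\Pr[B_j\cap\mathcal G]\le Z\xi$.

For $C_j$, note that on $\mathcal G$ at most $2Z$ records differ between $g^j$ and $g^{j-1,j}$, since each differs from $g$ in at most $Z$ records. Condition on values of $g^j$, $a_{j-1}$ and $b'_{j-1}$ for which this bound of $2Z$ holds and $g^j$ is smooth. We have $g=g^j[j,a_j,b_j]$, and by (i) the pair $(a_j,b_j)$ is still uniform. So $\Pr[C_j\cap\mathcal G]\le2Z\xi$.

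Assume now that $\mathcal G$ holds and no bad event occurs. We claim that whenever $0\le\tau<j\le k$, the first $\tau$ batches of the procedure, and their answers, are the same on $(g,c)$ and on $(g^j,c)$. This is trivial for $\tau=0$. Let $1\le\tau<j$. By induction, the first $\tau-1$ batches and answers agree for $g$, $g^{j-1}$ and $g^j$. So batch $\tau$ probes the same objects in all three executions. Suppose that one of these objects has $F_o(g)\ne F_o(g^j)$. Since $B_j$, $A_j$ and $C_j$ do not occur, we get in turn
\[
F_o(g)=F_o(g^{j-1})=F_o(g^{j-1,j})=F_o(g^j).
\]
This contradiction proves the claim.

The procedure makes fewer than $k$ batches, so it returns the same answer on $(g,c)$ and on $(g^k,c)$. As $g$ is light, this is the output of the algorithm on $(g,c)$. Finally, by (ii), the unconditional probability that the procedure's answer on $(g^k,c)$ equals $b_k\bmod2$ is at most $1/2$. Adding the probabilities of the excluded events gives the lemma.
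\end{proof}

These lemmas give the lower bound that matches Theorem~\ref{thm:sim}.

\begin{theorem}\label{thm:contention}
Fix $\eps\in(0,1/4]$, and consider \walk{} with $k=\lceil n^{\eps/(1-2\eps)}\rceil^2$. It has a deterministic two-round in-order algorithm with $O(N^\eps)$ space per machine and $O(N)$ total space.

Suppose that a randomized in-order algorithm has $S=O(N^\eps)$ and polynomially many machines, and that on every input, with probability at least $4/5$, it is correct and has query contention at most $K$. Then for large $N$ it takes $\Omega(\log N/\log(N^\eps K))$ rounds. For $K=O(N^\eps)$, this is $\Omega(1/\eps)$.
\end{theorem}
\begin{proof}
We have $k=\Theta(N^{2\eps})$ and $n=\Omega(\sqrt N)$, so the first claim is Lemma~\ref{lem:fast}. For the second, let $R$ be the number of rounds. If $R(S+2)+1\ge k$, then $R=\Omega(N^\eps)$ and we are done.

Otherwise, apply Lemma~\ref{lem:hybrid} to each setting of the random bits and take the average. A base run is a run on a legal input, so $g$ fails to be light with probability at most $1/5$. Therefore $k(k+3)Z\xi\ge\frac45-\frac12-\frac15-\frac1{50}=\frac2{25}$. Substituting $Z$ and $\xi$, and using $k+3\le3k$, gives
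\[
n\le900\,k^4Rt^2\,\big(7920\,S^3K^2t^2\big)^R .
\]
Since $t=O(\log N)$, the right-hand side is $(N^\eps K)^{O(R)}$, and the bound follows.
\end{proof}

\section{Conclusion and Open Problems}

For in-order algorithms, we determined the exact number of \AMPC{} rounds for \twocycle{} and list ranking, proved $\Omega(1/\eps)$ bounds for MIS and maximal matching, and showed that removing query contention costs a factor $\Theta(1/\eps)$ in the worst case.

We do not know whether connectivity or MIS in general graphs can be solved in $1/\eps+O(1)$ rounds. Theorem~\ref{thm:contention} concerns a two-round algorithm, so for longer algorithms the cost of contention might be additive rather than multiplicative. Finally, our lower bounds do not cover algorithms that skip to arbitrary values under a key. Proposition~\ref{prop:tc} explains the difficulty when polynomially many machines are allowed, and it would be interesting to get around it for near-linear total space.

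\end{document}
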